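# Exact Limits of Information Cascade Popularity Prediction via a Past–Future Symmetry of Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Popularity predictors are usually judged against one another, because the smallest error that any predictor could reach is unknown. We determine this error for large marked Hawkes cascades with arbitrary integrable excitation functions. The main tool is an exact symmetry between the past and the future of a cascade. It implies that, averaged over forecast times, an oracle predicts the remaining size of any subcritical cascade with mean squared logarithmic error (MSLE) at most $\pi^2/6$. The oracle also tells whether the cascade will double with accuracy at least $3/4$. Near criticality, the observed history does as well as the oracle, and the outcome depends only on the distribution of user influence. The optimal MSLE tends to $\pi^2/6$ if and only if influence lies in the Gaussian domain of attraction, and then the optimal accuracy tends to exactly $3/4$. It tends to zero if and only if influence has tail index one. We give its value at every intermediate index, and a sharp bound valid for every history and forecast horizon.

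## 1. Introduction

An information cascade grows as users pass on content received from one another. Predicting its future size from its observed beginning has been approached with hand-crafted features (Cheng et al., 2014), deep networks (Cao et al., 2017; Xu et al., 2021) and self-exciting processes (Zhao et al., 2015). Zhang et al. (2022) study *anytime* prediction for a general Marked Hawkes Point Process (MHPP). Their model, CASPER, is trained on forecasts issued at the successive events of a cascade.

Their experiments contain a telling reference point. On synthetic cascades they also report the error of the model that generated the data, and its median absolute percentage error (APE) ranges from 17% to 69%. Much of the error is therefore not caused by learning. It is unclear how much of it a better forecast, or more information, could remove.

Existing tools leave this question open for two reasons. First, experiments compare particular predictors, and cannot rule out better ones. Secondly, count moments say little about relative errors. The final size has infinite variance whenever user influence does, yet we will see that this is where large cascades are easier to predict.

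This work makes two contributions. The first is a symmetry, Theorem 4.1. Seen from a typical event, the past of a cascade is a second "future", grown from a hidden number of pending events that is exchangeable with the true number. This yields the bounds $\pi^2/6$ and $3/4$ of Theorem 4.2, with no asymptotics and no moment assumption beyond a finite mean.

The second is our main result, Theorem 4.3, which identifies the optimal errors as the branching factor tends to one:

| Influence distribution | Optimal MSLE | Optimal doubling accuracy |
|---|---|---|
| Index 2, *e.g.*, finite variance | $\pi^2/6$ | $3/4$ |
| Index $a\in(1,2)$ | $M(a)\in(0,\pi^2/6)$, see Eq. (5) | in $(3/4,1)$ |
| Index 1 | $0$ | $1$ |

For the MSLE, the conditions in the first and last rows are necessary as well as sufficient. We then treat forecasts made at a fixed observed size, arbitrary horizons, and an unknown branching factor.

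Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 applies them to retweet models, and Section 6 concludes.

## 2. Related Works

Cheng et al. (2014) asked whether a cascade that has reached a given size will double. On Facebook data they obtained accuracy 0.795 after five reshares, and more at larger sizes. Miotto & Altmann (2014) measure the predictability of extreme popularity from given item properties. Martin et al. (2016) separate errors due to inadequate models from errors due to intrinsic randomness. They explore the latter by simulation, for forecasts made before a cascade starts.

For Hawkes cascades, O'Brien et al. (2020) compute the predictive distribution in the unmarked case from generating functions. Haimovich et al. (2022) give a variance-based sufficient condition for growth by a given factor, under exponential excitation. Zhang et al. (2022) treat the conditional moments of general MHPPs; of their results, we use only their Lemma 4.6. Saichev & Sornette (2013) show that the tail of the influence distribution governs how counts scale at criticality. Herrera-Marín (2026) gives lower bounds for estimating the distance to criticality. To our knowledge, no earlier work identifies optimal forecast errors across all excitation functions and mark distributions.

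Several of our ingredients are classical. That a random event has a uniform rank is the inspection argument of Gott (1993), and trees seen from a random vertex were studied by Aldous (1991). The number of pending events has the Pollaczek–Khinchine law, whose heavy-traffic limits are known (Boxma & Cohen, 1999). The closest precedent for our symmetry is the stationary Brownian queue (Salminen & Norros, 2001). There, reversibility makes the elapsed and remaining parts of a busy period conditionally i.i.d. Our processes are in general not reversible. Finally, the factor two in Eq. (4) is akin to that of nearest-neighbor regression (Cover, 1968).

## 3. Marked Hawkes Point Process

An MHPP with event times $t_i$ and marks $m_i$ has ground intensity

$$\lambda^*(t)=b(t)+\sum_{i:t_i<t}\phi_{m_i}(t-t_i). \tag{1}$$

We make two assumptions.

**A.1** The functions $b$ and $\phi_m$ are non-negative and integrable on $\mathbb R^+$, with $\gamma_m\triangleq\int_0^\infty\phi_m>0$.

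**A.2** Each mark is drawn from a distribution $g$, independently of the past.

The *branching factor* is $\gamma\triangleq\mathbb E\gamma_m$. The *influence* of an event is $W\triangleq\gamma_m/\gamma$, so $\mathbb EW=1$. Except in Theorem 4.6, we consider a *cascade*: $b=0$, one seed event with mark drawn from $g$ occurs at $t_1=0$, and $\varepsilon\triangleq1-\gamma>0$. Its final size $S$ has mean $1/\varepsilon$. We write $\tau_x$ for a sum of $x$ independent copies of $S$.

**Forecasters.** In the branching representation (Hawkes & Oakes, 1974), an event with mark $m$ has children at the delays given by a Poisson process of intensity $\phi_m$. Just after the $n^{\text{th}}$ event, let

- $A\triangleq n-1$ be the number of earlier events;
- $R\triangleq S-n$ be the number of later events;
- $X$ be the number of *pending* events, that is, children of the first $n$ events that have yet to occur.

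A *history-based* forecaster knows the model and the first $n$ times and marks. Given these, $X$ is Poisson with mean $\eta\triangleq\sum_{i\le n}\int_{t_n-t_i}^\infty\phi_{m_i}$. The *oracle* also knows the parent of every observed event, and the parent and time of every pending event. Given its information, $R$ is distributed as $\tau_X$. A lower bound on the oracle's error therefore applies to any method that uses timestamps, marks, the reshare tree or independent training cascades.

**Evaluation.** A forecast is issued after every event, and errors are pooled over many independent cascades. This amounts to taking expectations under the probability

$$\mathbb P^*(B)\triangleq\varepsilon\,\mathbb E\sum_{n=1}^{S}\mathbf 1\{B\text{ holds at event }n\}. \tag{2}$$

Let $\ell(x)\triangleq\log(1+x)$. The MSLE of a forecast $\hat R$ is $\mathbb E^*(\ell(\hat R)-\ell(R))^2$. Its minimum is denoted by $M_{\rm O}$ for the oracle and by $M_{\rm H}$ for history-based forecasters. The *naive* forecast $\hat R=A$ has MSLE $M_{\rm N}$.

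In the *doubling task*, one answers "$R>A$" or "$R<A$", and errs if the opposite strict inequality holds. Ties have probability at most $\varepsilon$. The minimal error probabilities are denoted by $D_{\rm O}$ and $D_{\rm H}$.

**Tail index.** Define

$$\psi(u)\triangleq\mathbb E\{e^{-Wu}-1+Wu\}. \tag{3}$$

We say that $W$ has *index* $a\in[1,2]$ if $\psi$ is regularly varying at $0$ with exponent $a$. By Theorem 8.1.6 of Bingham et al. (1987), this is equivalent to the following as $x\to\infty$:

- for $a=1$, $\mathbb E\{W;W>x\}$ is slowly varying;
- for $1<a<2$, $\mathbb P(W>x)$ is regularly varying with exponent $-a$;
- for $a=2$, $\mathbb E\{W^2;W\le x\}$ is slowly varying.

The last case is the Gaussian domain of attraction, together with constant $W$.

## 4. MHPP Prediction Limits

Section 4.1 presents the symmetry and the bounds it implies. Section 4.2 identifies the optimal errors for large cascades, and Section 4.3 turns to arbitrary horizons and to learning. All proofs are in Appendix A.

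### 4.1. Past–Future Symmetry

**Theorem 4.1** (Past–Future Symmetry)**.** *For every cascade there is an exchangeable pair $(X,X')$ of non-negative integer random variables such that, under $\mathbb P^*$,*

$$(X,A,R)\overset{d}{=}(X,\tau'_{X'},\tau_X).$$

*Here $\tau'$ is a copy of the sequence $\tau$, and $\tau$, $\tau'$ and $(X,X')$ are independent.*

If $X'$ is close to $X$, the observed count $A$ is nearly a draw from the oracle's own predictive distribution. The next theorem shows that any discrepancy between $X$ and $X'$ works in the oracle's favor. Let $\mu(x)\triangleq\mathbb E\,\ell(\tau_x)$.

**Theorem 4.2** (Universal Error Bounds)**.** *For every cascade, $M_{\rm N}\le\pi^2/3$ and*

$$M_{\rm O}=\frac{M_{\rm N}}2-\frac12\,\mathbb E\big(\mu(X)-\mu(X')\big)^2\le\frac{\pi^2}{6},\qquad D_{\rm O}\le\frac14. \tag{4}$$

*Moreover, for an absolute constant $C$,*

$$0\le M_{\rm H}-M_{\rm O}\le C\varepsilon\log(e/\varepsilon),\qquad 0\le D_{\rm H}-D_{\rm O}\le C\big(\varepsilon\log(e/\varepsilon)\big)^{1/4}.$$

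Thus the oracle's extra information loses its value near criticality, uniformly over all models.

### 4.2. Optimal Errors for Large Cascades

For $a\in(1,2]$, let $\Phi$ be the inverse of $\theta\mapsto\theta+\theta^a$, and set

$$M(a)\triangleq\int_0^\infty\!\!\int_0^\infty\left[\frac1{1+\Phi(p+q)^{a-1}}-\frac1{1+(\Phi(p)+\Phi(q))^{a-1}}\right]\frac{dp\,dq}{pq}. \tag{5}$$

Also set $M(1)\triangleq0$.

**Theorem 4.3** (Classification of Predictability)**.** *Fix the distribution of $W$ and let $\gamma\uparrow1$. The excitation functions may otherwise vary arbitrarily with $\gamma$.*

*(i) If $W$ has index $a$, then $M_{\rm O}$ and $M_{\rm H}$ tend to $M(a)$, while $D_{\rm O}$ and $D_{\rm H}$ tend to a constant $D(a)$. We have*

$$M(2)=\frac{\pi^2}6,\qquad D(2)=\frac14,\qquad D(1)=0.$$

*For $1<a<2$, we have $0<M(a)<\pi^2/6$ and $0<D(a)<1/4$.*

*(ii) Conversely, $M_{\rm O}\to0$ only if $W$ has index 1, and $M_{\rm O}\to\pi^2/6$ only if $W$ has index 2.*

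The naive error $M_{\rm N}$ tends to $\pi^2/3$ for every $W$. With finite-variance influence, then, no method can do better in the limit than halve the error of the rule "as many again". For the metric of Zhang et al. (2022), we obtain the following.

**Corollary 4.4** (Vanishing APE)**.** *In the setting of Theorem 4.3, forecasts $\hat S$ with $|\hat S-S|/S\to0$ in $\mathbb P^*$-probability exist if and only if $W$ has index 1. This holds both for the oracle and for history-based forecasters.*

The same constants arise in the protocol of Cheng et al. (2014), where all forecasts are made at one observed size. Near-criticality is then a consequence of having reached that size.

**Theorem 4.5** (Fixed Observed Size)**.** *Fix a distribution of $W$ with index $a\in(1,2]$. Draw $\gamma$ from a bounded density $\rho$ on $(0,1)$ that has a limit $\rho_1>0$ at 1. Then*

$$\mathbb P(S\ge n)\sim\frac{\rho_1(1-1/a)}{n}.$$

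*Conditionally on $S\ge n$, the oracle's minimal MSLE and doubling error at the $n^{\text{th}}$ event tend to $M(a)$ and $D(a)$ as $n\to\infty$. Here the oracle also knows $\gamma$.*

That averaging over a parameter near its critical value produces power laws is a known mechanism (Sornette, 1994). The tail $1/n$ agrees with the one reported by Cheng et al. (2014).

### 4.3. Arbitrary Horizons and Unknown Branching Factor

The results so far concern the final size and average over histories. The next holds for each history and each horizon.

**Theorem 4.6** (Anytime Bound)**.** *Consider any MHPP (1) with $\gamma\le1$, any history $\mathcal H_{t_c}$ and any $\Delta t\in(0,\infty]$. Let $Y$ count the events in $(t_c,t_c+\Delta t]$, and define its typical size $\bar N$ by*

$$\mathbb E\{(1+1/\bar N)^{-(1+Y)}\mid\mathcal H_{t_c}\}=1/e.$$

*The minimal conditional MSLE, $\mathrm{Var}(\ell(Y)\mid\mathcal H_{t_c})$, is bounded by an absolute constant. As $\bar N\to\infty$, it is at most $\pi^2/2+o(1)$, uniformly over all models, histories and horizons. If the distribution of $W$ is fixed and has index $a$, then, uniformly over everything else,*

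$$\mathrm{Var}(\ell(Y)\mid\mathcal H_{t_c})\le(a^2-1)\frac{\pi^2}6+o(1). \tag{6}$$

*Neither $\pi^2/2$ nor the constant in (6) can be lowered.*

At index 1, every count with a large typical size is thus predictable with vanishing relative error, at any horizon.

In practice the branching factor reflects the quality of the content, and must be learned from the cascade itself. Below index 2 this is asymptotically free.

**Proposition 4.7** (Unknown Branching Factor)**.** *Fix $g$ and the shapes $\phi_m/\gamma$, and suppose that $W$ has index $a\in[1,2)$. For every $\delta>0$, some forecaster that uses the observed times and marks, but not $\gamma$, has $\limsup_{\gamma\uparrow1}\mathrm{MSLE}\le M(a)+\delta$.*

## 5. Tweet Popularity Prediction

For retweets, Zhang et al. (2022) take $\phi_m(t)=\alpha m^\kappa e^{-\beta t}$, where $m$ is a follower count. Then $W=m^\kappa/\mathbb Em^\kappa$. Bounded marks give index 2, and Pareto marks of shape $c>\kappa$ give index $\min(2,c/\kappa)$.

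Both of their synthetic setups have index 2. If $\alpha$ is raised toward its critical value, the best root mean squared logarithmic error tends to $\pi/\sqrt6$. This corresponds to a factor of about 3.6 in the number of remaining retweets.

If their Pareto shape $c=1.016$ is instead used with $\kappa=1$, the index is $1.016$. Averaging (6) over histories gives $M(a)\le(a^2-1)\pi^2/6$, so the limiting MSLE drops from $1.645$ to below $0.054$. These are limits, and they may be approached slowly.

Theorem 4.5 also gives a model check. A doubling accuracy that stays above $3/4$ by a fixed margin at large sizes is incompatible with the populations of that theorem when influence has finite variance. No choice of excitation functions can account for it.

## 6. Conclusion

A symmetry between the past and the future of a cascade determines how well its size can be predicted. For large cascades, the answer does not depend on the shape of the excitation functions. Finite-variance influence is the hardest case, with MSLE $\pi^2/6$ and doubling accuracy $3/4$. Relative errors can vanish only at tail index one.

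The results rely on unpredictable marks, so they do not limit methods that can foresee who will reshare next. We have not determined the event-averaged error at finite horizons, or the cost of an unknown branching factor at index 2. Whether $M(a)$ is increasing on all of $[1,2]$ also remains open.

## A. Proofs

We write $\Rightarrow$ for convergence in distribution. Four facts are used repeatedly.

**F.1** Let $\gamma\le1$. The number $\xi$ of children of an event has generating function $G(z)=\sum_jp_jz^j=\mathbb Ee^{-\gamma W(1-z)}$. The function $f(z)\triangleq\mathbb Ez^S$ solves $f=zG(f)$. Put

$$\psi_\gamma(u)\triangleq G(1-u)-(1-u)=\varepsilon u+\psi(\gamma u).$$

The equation for $f$ says that

$$\mathbb E(1+\lambda)^{-\tau_x}=(1-u)^x\qquad\text{when}\qquad\lambda=\frac{\psi_\gamma(u)}{1-u}. \tag{7}$$

This relation is an increasing bijection between $u\in(0,1)$ and $\lambda\in(0,\infty)$. By Jensen's inequality, $G(1-u)\ge e^{-u}$. Hence $p_0\ge1/e$ and $\lambda\ge u^2/3$.

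**F.2** Both $\psi$ and $\psi_\gamma$ vanish at 0, are strictly convex, and have non-negative concave derivatives. Hence $k(u)\triangleq u\psi'(u)/\psi(u)$ lies in $[1,2]$, as does $u\psi_\gamma'(u)/\psi_\gamma(u)$. Moreover, $W$ has index $a$ if and only if $k(u)\to a$ as $u\downarrow0$. One direction is the monotone density theorem, and the other follows by integration.

**F.3** By (2), $\mathbb P^*(A=i,R=j)=\varepsilon\,\mathbb P(S=i+j+1)$. So, given $S=s$, the rank $n$ is uniform on $\{1,\dots,s\}$. Also $\ell(A)-\ell(R)=\mathrm{logit}\frac n{s+1}$, and $\frac n{s+1}$ is the mean of the $n^{\text{th}}$ order statistic of $s$ uniform variables. Since $|\mathrm{logit}|^r$ is convex for $r\ge1$, Jensen's inequality gives

$$\mathbb E^*|\ell(R)-\ell(A)|^r\le\int_0^1|\mathrm{logit}\,y|^r\,dy<\infty. \tag{8}$$

For $r=2$ the integral is $\pi^2/3$. Counting ranks and using $\mathbb E^*(1/S)=\varepsilon$, we also get

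$$\mathbb P^*(|\ell(R)-\ell(A)|\le y)\le y+\varepsilon. \tag{9}$$

As $\varepsilon\to0$, we have $S\to\infty$ in probability, so $n/(S+1)$ becomes uniform on $(0,1)$. By (8) with $r=4$, it follows that $M_{\rm N}\to\pi^2/3$.

**F.4** Let $u_j,s_j\to0$, and suppose that $\psi_{\gamma_j}(u_j\theta)/s_j\to\Psi(\theta)$, where $\Psi$ is an increasing bijection of $(0,\infty)$. If $u_jx_j\to v\in(0,\infty)$, then

$$s_j\tau_{x_j}\Rightarrow T_v,\qquad\text{where}\quad\mathbb Ee^{-\Psi(\theta)T_v}=e^{-v\theta}.$$

To see this, take $u=u_j\theta$ in (7), so that $\log(1+\lambda)\sim s_j\Psi(\theta)$, and apply the continuity theorem. The limit lies in $(0,\infty)$ almost surely. It is constant if and only if $\Psi$ is linear.

### A.1. Proof of Theorem 4.1

*Proof.* By F.3, for distinct $x,y\in(0,1)$,

$$\mathbb E^*x^Ay^R=\varepsilon\,\frac{f(y)-f(x)}{y-x}.$$

Put $z=f(y)$ and $z'=f(x)$, so that $y=z/G(z)$ and $x=z'/G(z')$. The right-hand side becomes

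$$K(z,z')\triangleq\frac{\varepsilon G(z)G(z')(z-z')}{zG(z')-z'G(z)}=\frac{\varepsilon G(z)G(z')}{p_0-\sum_{i,j\ge1}p_{i+j}z^iz'^j}. \tag{10}$$

The second form follows by dividing each term of $zG(z')-z'G(z)=\sum_jp_j(zz'^j-z'z^j)$ by $z-z'$.

We have $\sum_{i,j\ge1}p_{i+j}=\sum_{j\ge1}(j-1)p_j=p_0-\varepsilon$. Expanding (10) as a geometric series therefore shows that $K$ has non-negative coefficients and that $K(1,1)=1$. As $K$ is symmetric, it is the generating function of an exchangeable pair.

Given $(X,A)$, the count $R$ is distributed as $\tau_X$. Hence $\mathbb E^*x^Af(y)^X=K(f(y),f(x))$. Since $f$ maps $(0,1)$ onto itself, $\mathbb E^*x^Az^X=K(z,f(x))$ for all $x,z\in(0,1)$. This is the generating function of $(\tau'_{X'},X)$ when $(X,X')$ has generating function $K$. Together with the conditional distribution of $R$, this proves the claim. □

### A.2. Proof of Theorem 4.2

*Proof.* **Oracle MSLE.** The bound on $M_{\rm N}$ is (8). Let $\sigma^2(x)\triangleq\mathrm{Var}\,\ell(\tau_x)$, so that $M_{\rm O}=\mathbb E\sigma^2(X)$. Conditioning on $(X,X')$ in Theorem 4.1 gives

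$$M_{\rm N}=\mathbb E\{\sigma^2(X)+\sigma^2(X')+(\mu(X)-\mu(X'))^2\}.$$

By exchangeability, this is the identity in (4).

**Oracle doubling error.** Let $U,U'$ be independent uniform variables on $(0,1)$. Let $F_x$ be the continuous distribution function of $\tau_x+U$, and put $P\triangleq F_X(A+U')$. Adding $U$ and $U'$ preserves strict inequalities between integers. Therefore

$$D_{\rm O}\le\mathbb E\min(P,1-P)=\mathbb EP-2\,\mathbb E(P-\tfrac12)_+.$$

By symmetry, $\mathbb EP=1/2$. Put $F_x^+\triangleq(F_x-\frac12)_+$. Exchangeability and $dF_x\ge dF_x^+$ give

$$\mathbb E(P-\tfrac12)_+=\tfrac12\mathbb E\Big\{\int F_X^+\,dF_{X'}+\int F_{X'}^+\,dF_X\Big\}\ge\tfrac12\mathbb E\int d(F_X^+F_{X'}^+)=\tfrac18. \tag{11}$$

Hence $D_{\rm O}\le1/4$.

**History-based MSLE.** By the law of total variance,

$$\Delta\triangleq M_{\rm H}-M_{\rm O}=\mathbb E^*\mathrm{Var}(\mu(X)\mid\eta).$$

We first bound the increments of $\mu$. Use $\ell(j)=\int_0^\infty(1-e^{-pj})e^{-p}\,dp/p$ and (7) with $\lambda=e^p-1$. This gives

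$$\mu(x+1)-\mu(x)=\int_0^\infty u(1-u)^x\,e^{-p}\,\frac{dp}p.$$

Since $e^p-1\le pe^p$, we have $e^{-p}dp/p\le d\lambda/(\lambda(1+\lambda))$. By F.1, $1/(1+\lambda)=(1-u)/G(1-u)\le e(1-u)$. By F.2, $d\lambda/\lambda\le2\,du/(u(1-u))$. Consequently,

$$0\le\mu(x+1)-\mu(x)\le2e\int_0^1(1-u)^xdu=\frac{2e}{x+1}.$$

The Poincaré inequality for the Poisson distribution now yields

$$\mathrm{Var}(\mu(X)\mid\eta)\le\eta\,\mathbb E\{(\mu(X+1)-\mu(X))^2\mid\eta\}\le4e^2\,\mathbb E\{X^{-1};X\ge1\mid\eta\}.$$

Setting $z'=1$ in (10) shows that $X$ has generating function

$$\frac\varepsilon{p_0}\,G(z)\sum_{r\ge0}\Big(\sum_{i\ge1}\frac{\mathbb P(\xi>i)}{p_0}z^i\Big)^r.$$

The coefficients of the outer sum are the visit probabilities of a defective renewal process, so they are at most 1. Thus

$$\mathbb P^*(X=x)\le e\varepsilon\quad\text{for all }x. \tag{12}$$

Splitting at $x=1/\varepsilon$ gives $\mathbb E^*\{X^{-1};X\ge1\}\le e\varepsilon\log(e/\varepsilon)+\varepsilon$. This proves the bound on $\Delta$.

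**History-based doubling error.** Let the forecaster draw its own $X^\circ\sim\mathrm{Poisson}(\eta)$ and apply the oracle's rule to $(X^\circ,A)$. Realize $R=\tau_X$ and $R^\circ=\tau_{X^\circ}$ from one sequence $\tau$. Then $(X^\circ,A,R^\circ)$ is distributed as $(X,A,R)$. Since $\tau$ is increasing,

$$\mathbb E|\ell(R)-\ell(R^\circ)|=\mathbb E|\mu(X)-\mu(X^\circ)|\le\sqrt{2\Delta}.$$

If the answer is wrong for $R$ but not for $R^\circ$, then $|\ell(R^\circ)-\ell(A)|\le|\ell(R^\circ)-\ell(R)|$. By (9) and Markov's inequality, this has probability at most $y+\varepsilon+\sqrt{2\Delta}/y$ for every $y>0$. Take $y=\Delta^{1/4}$. Randomization cannot beat the best deterministic rule, so the bound on $D_{\rm H}$ follows. □

### A.3. Proof of Theorem 4.3

*Proof.* By Theorem 4.2, it suffices to treat the oracle. Let $R_1,R_2$ be independent copies of $R$ given $(X,A)$. Then

$$M_{\rm O}=\tfrac12\,\mathbb E^*(\ell(R_1)-\ell(R_2))^2. \tag{13}$$

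The integrand is uniformly integrable, because (8) with $r=4$ applies to both $(A,R_1)$ and $(A,R_2)$.

**Step 1: subsequential limits.** The ratio $\psi(u)/u$ increases continuously from 0 to 1. Define $u_\gamma$ and $s_\gamma$ by

$$s_\gamma=\psi(u_\gamma)=\varepsilon u_\gamma.$$

As $\gamma\uparrow1$, $u_\gamma$ decreases to 0 through all small values. By F.2, the convex functions $h_u(\theta)\triangleq\psi(u\theta)/\psi(u)$ lie between $\theta$ and $\theta^2$. So every sequence $\gamma\uparrow1$ has a subsequence along which $h_{u_\gamma}\to h$ locally uniformly and

$$(u_\gamma X,u_\gamma X')\Rightarrow(V,V')\quad\text{in }[0,\infty]^2.$$

Along it, $\psi_\gamma(u_\gamma\theta)/s_\gamma\to\Psi(\theta)\triangleq\theta+h(\theta)$, so F.4 applies. Note that $W$ has index $a$ exactly when every such limit is $h(\theta)=\theta^a$.

Put $z=1-u_\gamma\theta$ and $z'=1-u_\gamma\theta'$ in (10). The first denominator there equals $z\psi_\gamma(u_\gamma\theta')-z'\psi_\gamma(u_\gamma\theta)$. Passing to the limit, and doing the same with $z'=1$, we get for distinct $\theta,\theta'>0$

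$$\mathbb Ee^{-\theta V-\theta'V'}=\frac{\theta-\theta'}{\Psi(\theta)-\Psi(\theta')},\qquad\mathbb Ee^{-\theta V}=\frac\theta{\Psi(\theta)}. \tag{14}$$

**Step 2: the case of equality.** We show two implications.

*(a) If $M_{\rm O}\to\pi^2/6$, then $V=V'$ almost surely.* For $x<x'$, we have $\mathbb E\{\tau_x\mid\tau_{x'}\}=(x/x')\tau_{x'}$ and $\tau_{x'}\ge x'$. Jensen's inequality gives

$$\mu(x')-\mu(x)\ge\mathbb E\log\frac{1+\tau_{x'}}{1+(x/x')\tau_{x'}}\ge\log\frac{1+x'}{1+x}.$$

By (4), $\mu(X)-\mu(X')\to0$ in probability. Hence $(1+X)/(1+X')\to1$, and $V=V'$.

*(b) If $V=V'$ almost surely, then $h(\theta)=c\theta+(1-c)\theta^2$ for some $c$.* The function $r(\theta)\triangleq\Psi(\theta)/\theta$ is smooth, being the reciprocal of a Laplace transform. By (14),

$$\Psi(\theta)-\Psi(\theta')=(\theta-\theta')\,r(\theta+\theta').$$

Applying $\partial_\theta\partial_{\theta'}$ gives $(\theta-\theta')r''(\theta+\theta')=0$. So $r$ is affine, and $h(1)=1$ gives the stated form.

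**Step 3: index $a\in(1,2]$.** Here $\Psi(\theta)=\theta+\theta^a$, and (14) determines the distribution of $(V,V')$. In particular, $\mathbb Ee^{-\theta V}=1/(1+\theta^{a-1})$, so $0<V<\infty$. By Theorem 4.1 and F.4,

$$(u_\gamma X,\ s_\gamma A,\ s_\gamma R_1,\ s_\gamma R_2)\Rightarrow(V,T',T^{(1)},T^{(2)}). \tag{15}$$

Given $(V,V')$, the last three variables are independent, with the distributions of $T_{V'}$, $T_V$ and $T_V$.

By (13), $M_{\rm O}\to\frac12\mathbb E\log^2(T^{(1)}/T^{(2)})$. This is positive because $\Psi$ is not linear. Insert the identity $\log(t_1/t_2)=\int_0^\infty(e^{-pt_2}-e^{-pt_1})\,dp/p$ twice. The product of the two integrands is non-negative, so by Tonelli's theorem the limit equals

$$\iint\mathbb E\big\{e^{-V\Phi(p+q)}-e^{-V(\Phi(p)+\Phi(q))}\big\}\frac{dp\,dq}{pq}=M(a).$$

If $a=2$, the joint transform in (14) is $1/(1+\theta+\theta')$, so $V=V'$. Then $(T',T^{(1)})$ is distributed as $(T^{(2)},T^{(1)})$. By F.3, $M(2)=\frac12\lim M_{\rm N}=\pi^2/6$. If $a<2$, Step 2 shows that $\mathbb P(V\ne V')>0$ and $M(a)<\pi^2/6$.

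We turn to the doubling task. The variable $T_v$ is the first passage time to $-v$ of a stable process with drift and no negative jumps. By Kendall's identity (Bertoin, 1996, Chapter VII), its density at $t$ is $v/t$ times the density of that process at position $-v$ and time $t$. This is positive for all $t>0$. Let $F_v$ now denote the distribution function of $T_v$. By (15) and F.4,

$$D_{\rm O}\to D(a)\triangleq\mathbb E\min\{F_V(T'),1-F_V(T')\}>0.$$

Calculation (11) applies to the exchangeable pair $(V,V')$. It is an equality on $\{V=V'\}$, so $D(2)=1/4$. For $v<v'$, the variable $T_{v'}$ is distributed as $T_v$ plus an independent positive variable, so its median is strictly larger. Between the two medians, $F_v^+>0$ and $dF_{v'}>0=dF_{v'}^+$. Hence (11) is strict on $\{V\ne V'\}$, and $D(a)<1/4$ for $a<2$.

**Step 4: index 1.** Take any $\gamma_j\uparrow1$ and $x_j\to\infty$. With $u_j=1/x_j$ and $s_j=\psi_{\gamma_j}(u_j)$, F.4 applies with $\Psi(\theta)=\theta$. Thus $s_j\tau_{x_j}\to1$ in probability. Since $X\to\infty$ in probability by (12), we get $\psi_\gamma(1/X)R\to1$ in probability.

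By (13), $M_{\rm O}\to0$. By (9), comparing $1/\psi_\gamma(1/X)$ with $A$ solves the doubling task with vanishing error. This completes (i).

**Step 5: the converses.** Suppose that $W$ does not have index 1. Then some limit $h$ is not linear. The Laplace transform of $V$ in (14) is then not constant, so $\mathbb P(0<V<\infty)>0$. By F.4, $T_v$ is non-constant for every $v\in(0,\infty)$. Restrict (13) to the event that $u_\gamma X$ lies in a compact subinterval of $(0,\infty)$ whose interior has positive probability for $V$. Fatou's lemma gives $\liminf M_{\rm O}>0$ along the subsequence. This proves the first converse.

Now suppose that $M_{\rm O}\to\pi^2/6$. By Step 2, every limit has the form $h(\theta)=c\theta+(1-c)\theta^2$. The functions $h_u$ are convex and the functions $h_u'$ are concave, so first and second derivatives converge too. Along the subsequence,

$$k(u)=h_u'(1)\to2-c,\qquad uk'(u)=k(u)+h_u''(1)-k(u)^2\to c(1-c).$$

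Every sequence $u\downarrow0$ has such a subsequence. Therefore

$$uk'(u)-(2-k(u))(k(u)-1)\to0\qquad\text{as }u\downarrow0.$$

For each level $k_0\in(1,2)$, it follows that $k'(u)>0$ at all sufficiently small $u$ with $k(u)=k_0$. So $k$ cannot oscillate across any level, and it has a limit $a$ at 0. By F.2, $W$ has index $a$. Part (i) then forces $a=2$. □

### A.4. Proof of Corollary 4.4

*Proof.* At index 1 we have $M_{\rm H}\to0$, so some history-based $\hat R$ satisfies $(1+\hat R)/(1+R)\to1$ in probability. Take $\hat S=n+\hat R$.

Conversely, a consistent oracle forecast implies $(n+R_2)/(n+R_1)\to1$ in probability. By F.3, $R_1/(n+R_1)$ is asymptotically uniform, so $R_2/R_1\to1$. Then $M_{\rm O}\to0$ by (13), and Theorem 4.3(ii) applies. □

### A.5. Proof of Theorem 4.5

*Proof.* Write $\mathbb P_\gamma$ for probabilities given $\gamma$.

**Size distribution.** By Dwass (1969), $\mathbb P_\gamma(S=j)=\frac1j\mathbb P_\gamma(\xi_1+\dots+\xi_j=j-1)$. Given $\Sigma_j\triangleq W_1+\dots+W_j$, the sum is Poisson with mean $\gamma\Sigma_j$. For $j\ge2$, let $Q_j\triangleq\Gamma_{j-1}/\Sigma_j$, where $\Gamma_{j-1}$ is an independent sum of $j-1$ unit exponentials. Comparing the Poisson and Gamma formulas shows that $j(j-1)\mathbb P_\gamma(S=j)/\gamma$ is the density of $Q_j$ at $\gamma$. Hence

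$$\mathbb P(S=j)=\frac{\mathbb E\{Q_j\rho(Q_j);\,Q_j<1\}}{j(j-1)}.$$

We have $Q_j\to1$ in probability. Suitably scaled, $\Sigma_j-\Gamma_{j-1}$ converges to a centered $a$-stable law with no negative jumps. That law gives mass $1-1/a$ to $(0,\infty)$ (Bertoin, 1996, Chapter VIII). So $\mathbb P(S=j)\sim\rho_1(1-1/a)/j^2$, which gives the stated tail.

It also gives $\mathbb P(S=j\mid S\ge n)=O(n/j^2)$. Thus $\ell(R)-\log n$ has a bounded fourth moment given $S\ge n$. This supplies the uniform integrability needed in (13). It remains to prove that, given $S\ge n$, we have $\gamma\to1$ in probability and $(u_\gamma X,s_\gamma A)\Rightarrow(V,T')$, with $(V,T')$ as in (15). F.4 then gives (15), and the calculations of Step 3 apply.

**A local limit.** By F.3, under $\mathbb P^*$ the variable $s_\gamma(A+U')$ has the non-increasing density $t\mapsto\mathbb P_\gamma(S>t/s_\gamma)/u_\gamma$. By (15) it converges in distribution to $T'$. So $T'$ has a non-increasing density $q$, and at continuity points of $q$,

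$$\mathbb P_\gamma(S>t_\gamma/s_\gamma)/u_\gamma\to q(t)\qquad\text{whenever }t_\gamma\to t. \tag{16}$$

Since $\mathbb P^*(A=i,R\ge j)=\varepsilon\mathbb P_\gamma(S>i+j)$, we also obtain

$$\mathbb P(T'\in dt,\ T^{(1)}>r)=q(t+r)\,dt. \tag{17}$$

**Averaging over $\gamma$.** Parametrize $\gamma$ by $t=ns_\gamma$. From $\varepsilon=\psi(u_\gamma)/u_\gamma$ and $s_\gamma=\psi(u_\gamma)$, we get $d\varepsilon=(1-1/k(u_\gamma))\,ds_\gamma/u_\gamma$. The density of $t$ given $S\ge n$ is therefore

$$\frac{\rho(\gamma)\,(1-1/k(u_\gamma))}{n\,\mathbb P(S\ge n)}\cdot\frac{\mathbb P_\gamma(S\ge n)}{u_\gamma}.$$

By (16), this tends to $q(t)$ almost everywhere, and hence in $L^1$ by Scheffé's lemma. In particular, $\gamma\to1$ in probability.

Fix a continuity point $t$ with $q(t)>0$. By (16), $\mathbb P_\gamma(s_\gamma R>r\mid S\ge n)\to q(t+r)/q(t)$ for almost every $r$. By (17), the limit is the tail of $T^{(1)}$ given $T'=t$. Applying (7) with $u=u_\gamma\theta$, we find for almost every such $t$

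$$\mathbb E_\gamma\{(1-u_\gamma\theta)^X\mid S\ge n\}=\mathbb E_\gamma\{(1+\lambda)^{-R}\mid S\ge n\}\to\mathbb E\{e^{-\Psi(\theta)T^{(1)}}\mid T'=t\}.$$

The limit equals $\mathbb E\{e^{-\theta V}\mid T'=t\}$. Integrating over $t$ proves the required convergence. □

### A.6. Proof of Theorem 4.6

*Proof.* All probabilities are conditional on $\mathcal H_{t_c}$. By Lemma 4.6 of Zhang et al. (2022), the future is an MHPP with the same excitation functions and marks, and with the integrable base intensity

$$\hat b(t)=b(t_c+t)+\sum_{t_i\le t_c}\phi_{m_i}(t_c+t-t_i).$$

Let $S(t)$ count the events in $[0,t]$ of a single cascade, and put $v(t)\triangleq1-\mathbb E(1+\lambda)^{-S(t)}$. The Poisson cluster structure gives

$$\Lambda(\lambda)\triangleq-\log\mathbb E(1+\lambda)^{-(1+Y)}=\log(1+\lambda)+(\hat b*v)(\Delta t),$$

$$(1+\lambda)(1-v)=\mathbb E_me^{-Z},\qquad Z\triangleq\phi_m*v. \tag{18}$$

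Here $v\le u$, with $u$ and $\lambda$ related as in (7). When $\Delta t=\infty$, the argument below applies with $v=u$ constant and with convolutions replaced by total integrals.

**A differential inequality.** Let $\dot v\triangleq\lambda\,\partial_\lambda v$, which lies in $[0,1]$. Define the operator $\mathcal Lw\triangleq\mathbb E_m\{e^{-Z}(\phi_m*w)\}$. Differentiating (18) gives the first line below, and rearranging it gives the second:

$$(1+\lambda-\mathcal L)\dot v=\lambda(1-v),$$

$$(1+\lambda-\mathcal L)v=\lambda+\mathbb E_m\{1-e^{-Z}-Ze^{-Z}\}.$$

The function $1-e^{-z}-ze^{-z}$ is increasing, and $Z\le\gamma Wu$. So the last expectation is at most

$$\gamma u\,\psi'(\gamma u)-\psi(\gamma u)=(k(\gamma u)-1)\psi(\gamma u)\le(k(\gamma u)-1)\lambda(1-u).$$

Put $\omega\triangleq k(\gamma u)+u/(1-u)$. The second right-hand side is then at most $\omega\lambda(1-u)\le\omega\lambda(1-v)$. The operator $\mathcal L$ is positive and has supremum norm at most 1, so $1+\lambda-\mathcal L$ has a positive inverse. Therefore $v\le\omega\dot v$.

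Also, $1+\lambda\le1/(1-u)\le\omega$, so $\log(1+\lambda)\le\omega\lambda/(1+\lambda)$. Altogether,

$$\Lambda(\lambda)\le\omega\,\lambda\Lambda'(\lambda). \tag{19}$$

For $\delta\le1/12$, let $\omega_\delta$ be the supremum of $\omega$ over $\lambda\le\delta$ and over the models considered. Since $u\le\sqrt{3\lambda}$, F.2 shows that $\omega_\delta\le3$ and $\limsup_{\delta\downarrow0}\omega_\delta\le2$. For a fixed $W$ of index $a$, we have $\omega_\delta\to a$.

**From (19) to the variance.** Let $\mathcal E$ be an independent unit exponential. Given $Y$, let $\Gamma$ be a Gamma variable with shape $1+Y$ and unit scale. Then $\mathbb P(\mathcal E/\Gamma>\lambda)=e^{-\Lambda(\lambda)}$. So $J\triangleq\log\Lambda^{-1}(\mathcal E)$ is distributed as $\log\mathcal E-\log\Gamma$.

The function $y\mapsto\mathbb E\{\log\Gamma\mid Y=y\}$ has increments $1/(1+y)\ge\ell(y+1)-\ell(y)$. Since $\mathrm{Var}\log\mathcal E=\pi^2/6$, this gives

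$$\mathrm{Var}\,\ell(Y)\le\mathrm{Var}\log\Gamma=\mathrm{Var}\,J-\pi^2/6. \tag{20}$$

By (19), $\min(J,\log\delta)$ is an $\omega_\delta$-Lipschitz function of $\log\mathcal E$. Its standard deviation is therefore at most $\omega_\delta\pi/\sqrt6$. Since $\Lambda(\lambda)\ge\log(1+\lambda)$, the remainder satisfies

$$(J-\log\delta)_+\le\big(\mathcal E+\log(1/\delta)\big)\mathbf 1\{\mathcal E>\Lambda(\delta)\}.$$

Taking $\delta=1/12$ gives the absolute bound.

Next, $\Lambda(1/\bar N)=1$. So (19) implies $\Lambda(\delta)\ge(\delta\bar N)^{1/3}$ once $\delta\bar N\ge1$. The remainder thus tends to 0 in $L^2$ as $\bar N\to\infty$, uniformly. By (20), the limit superior of the variance is at most $(\omega_\delta^2-1)\pi^2/6$. Letting $\delta\downarrow0$ proves both upper bounds.

**Sharpness.** Let $W$ have index $a$. Take $\gamma=1$, $\Delta t=\infty$ and $\eta=\int\hat b\to\infty$. Then $Y=\tau_X$ with $X\sim\mathrm{Poisson}(\eta)$, and $\bar N\to\infty$. By F.4, $\psi(1/\eta)Y\Rightarrow T$, where $\mathbb Ee^{-pT}=e^{-p^{1/a}}$. The ratio $\mathcal E/T$ is distributed as $\mathcal E^a$, so $\mathrm{Var}\log T=(a^2-1)\pi^2/6$. Fatou's lemma, applied to two independent copies of $Y$, gives the matching lower bound. The case $a=2$ attains $\pi^2/2$. □

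### A.7. Proof of Proposition 4.7

*Proof.* **Estimating $\gamma$.** The quantity $I_n\triangleq\gamma^{-1}\int_0^{t_n}\lambda^*(t)\,dt$ can be computed without knowing $\gamma$. Set $\hat\gamma\triangleq A/I_n$.

Choose $a'\in(a,2)$. For small $\lambda$ and $\gamma\ge1/2$, regular variation and (7) give $u=O(\lambda^{1/a'})$. By F.3,

$$\mathbb P^*(A\le1/\lambda)\le e\,\mathbb E^*(1+\lambda)^{-A}=e\,\varepsilon(1+\lambda)u/\lambda=O(\varepsilon\lambda^{1/a'-1}).$$

Since $1-1/a'<1/2$, this tends to 0 for $\lambda=\varepsilon^{2+3c}$, provided that $c>0$ is small enough.

By the time-rescaling theorem, on $\{S\ge n\}$ the variable $\gamma I_n$ is the $(n-1)^{\text{th}}$ point of a unit Poisson process. Chernoff's bound gives, for an absolute constant $c'>0$,

$$\mathbb P\big(S\ge n,\ |\gamma/\hat\gamma-1|>\varepsilon^{1+c}\big)\le2\exp\big(-c'(n-1)\varepsilon^{2+2c}\big).$$

The sum of these bounds over $n-1>\varepsilon^{-2-3c}$ tends to 0. Hence $(1-\hat\gamma)/\varepsilon\to1$ in $\mathbb P^*$-probability. The observable quantity $\hat\eta\triangleq\eta\hat\gamma/\gamma$ satisfies $\hat\eta/\eta\to1$, and $\eta\to\infty$ in probability by (12).

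**Plugging in.** The optimal history-based forecast of $\ell(R)$ is $\bar\mu(\gamma,\eta)\triangleq\mathbb E\,\ell(\tau_X)$ with $X\sim\mathrm{Poisson}(\eta)$. Consider sequences with

$$\gamma\to1,\qquad\eta\to\infty,\qquad\frac{1-\gamma'}{1-\gamma}\to1,\qquad\frac{\eta'}\eta\to1.$$

Along a subsequence, $\psi_\gamma(\theta/\eta)/\psi_\gamma(1/\eta)$ tends to a convex combination of $\theta$ and $\theta^a$. The ratio $\psi_{\gamma'}(\theta/\eta)/\psi_\gamma(1/\eta)$ has the same limit. By F.4, the two logarithmic counts, both shifted by $\log\psi_\gamma(1/\eta)$, have the same weak limit. Their variances are bounded by Theorem 4.6, so their means converge too. It follows that $\bar\mu(\hat\gamma,\hat\eta)-\bar\mu(\gamma,\eta)\to0$ in probability.

Forecast $\ell(R)$ by $\bar\mu(\hat\gamma,\hat\eta)$, clipped to within a constant $B$ of $\ell(A)$. Use $\ell(A)$ if $\hat\gamma$ is undefined or not in $(0,1)$. By (8) and Jensen's inequality, $\bar\mu(\gamma,\eta)-\ell(A)$ has a bounded fourth moment. The excess MSLE over $M_{\rm H}$ therefore has limit superior at most

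$$\sup_\gamma\mathbb E^*\big(|\bar\mu(\gamma,\eta)-\ell(A)|-B\big)_+^2=O(B^{-2}).$$

Choosing $B$ large and applying Theorem 4.3 completes the proof. □
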